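\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\pos}{\mathrm{pos}}

\title{Optimal Active Ranking from Noisy Comparisons\\ under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a ranking from adaptively chosen noisy comparisons when part of the ranking is known in advance. The learner is given a partial order $P$, each comparison is wrong with probability at most $p<1/2$, and the full ranking must be recovered with probability $1-\delta$. The optimal number of comparisons was known, including its leading constant, for sorting from scratch and for inserting a single item. We determine it for every partial order. It equals
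\[
(1-\delta\pm o(1))\left(\frac{\ln e(P)}{I}+\frac{J^*(P)\,\ln\big(J^*(P)/\delta\big)}{D}\right).
\]
Here $e(P)$ counts the rankings consistent with $P$, and $J^*(P)$ is the largest number of consecutive pairs in such a ranking that $P$ leaves undecided. The constants are $I=\kl(p,1/2)$ and $D=\kl(p,1-p)$. The $o(1)$ term vanishes, uniformly in $P$ and $\delta$, as the bracket grows. In particular, we obtain the sharp cost of merging any collection of sorted lists under noise.

The upper bound is attained in polynomial time. The lower bound rests on a new combinatorial theorem: in every partial order, the rankings with almost $J^*(P)$ undecided consecutive pairs retain the full entropy $\ln e(P)$, up to a loss that is negligible in the formula above.
\end{abstract}

\section{Introduction}

Learning a ranking from pairwise comparisons is a basic task in preference learning, and it seldom starts from nothing. Several panels may each have ranked their own candidates, a leaderboard may have to absorb new entries, or one product may dominate another in every feature. Such knowledge forms a partial order $P$, and an active learner should pay only for what $P$ leaves open.

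With exact comparisons this is Fredman's problem of sorting under partial information \cite{Fredman}. Its complexity is $\Theta(\ln e(P))$, where $e(P)$ is the number of rankings consistent with $P$ \cite{KS}. With noisy comparisons, Feige, Raghavan, Peleg and Upfal \cite{FRPU} found the order of the complexity for searching, sorting and merging. Their results show that $e(P)$ no longer determines the answer: two lists of length $n$ have fewer than $4^n$ interleavings, yet merging them takes $\Theta(n\ln(n/\delta))$ noisy comparisons. Gu and Xu \cite{GX} later obtained the leading constants for searching and sorting. To our knowledge, the constant for merging has remained open, and no characterization was available for a general partial order. Repeating each comparison of a noiseless algorithm loses a logarithmic factor, and ignoring $P$ can lose far more.

We settle the problem for all partial orders. Our contributions are the following.
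\begin{enumerate}[leftmargin=*,itemsep=0mm]
\item We determine the optimal expected number of comparisons for every $P$ and every $\delta\le 1/2$, with sharp constants and an explicit error term (Theorem~\ref{thm:main}). Merging is a special case (Corollary~\ref{cor:merge}).
\item We give a polynomial-time algorithm that is optimal both in the worst case and on average over the consistent rankings (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It needs only an upper bound on the error probabilities, which may differ from pair to pair.
\item We prove that the cost of locating the ranking and the cost of confirming it can be made nearly maximal at the same time (Theorem~\ref{thm:count}). This is why the answer is a plain sum of two terms.
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:results} states the results with proof sketches. Complete proofs are in the appendices.

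\section{Related Works}\label{sec:related}

\paragraph{Computing with noisy comparisons.}
The model goes back to \cite{FRPU}. Wang, Ghaddar and Wang \cite{WGW} asked for the exact constant in noisy sorting, and Gu and Xu \cite{GX} showed that $(1\pm o(1))(1/I+1/D)\,n\ln n$ comparisons are necessary and sufficient for error $o(1)$. Sharp bounds are also known for binary search \cite{BZ,BH,DLU,GX}, for the maximum \cite{Zhu}, and for threshold functions \cite{GLX}. See \cite{GLX26} for lower bounds on general Boolean functions. The work of Gu and Xu is the closest to ours. We take from it the outline of the algorithm (random pivots, cheap bucketing, careful checks of neighbors) and the idea of charging near and far comparisons separately in the lower bound. Their searching and sorting bounds are special cases of our formula.

\paragraph{Sorting under partial information.}
Without noise, $O(\ln e(P))$ comparisons suffice \cite{KS} and can be chosen in polynomial time \cite{KK}. Later algorithms are simpler and faster \cite{CFJJM,Haeupler,HRR,Rutschmann}. Bounding $e(P)$ from below by giving each item an interval is a standard device in this literature, and it goes back to the poset polytopes of Stanley \cite{Stanley}. Our Lemma~\ref{lem:window} is a version of it that uses only the relations to a sparse set of pivots.

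\paragraph{Active ranking.}
Active ranking has been studied with geometric side information \cite{JN}, with approximate objectives \cite{Falahatgar,SG}, and with pair-dependent gaps \cite{RLS}. Lower bounds usually rely on the change of measure of \cite{KCG}. To gain a logarithm, one first divides the error probability among many alternative instances \cite{KTAS,SG,GA}. The ranking papers justify this division by symmetry. A general partial order has no symmetry, so we obtain it from a set of rankings with a small boundary.

\paragraph{The bump number.}
The quantity $n-1-J^*(P)$ is called the bump number of $P$. It can be computed in polynomial time \cite{HMS,SS} and has a min--max characterization \cite{HMS,DKS}. We use this characterization, and include a short proof based on the labeling of Coffman and Graham \cite{CG}. We know of no earlier bound on the number of rankings that come close to the optimum.

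\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
Let $\kl(a,b)$ be the relative entropy between Bernoulli distributions with means $a$ and $b$. Fix $p\in(0,1/2)$ and put
\[
\lambda=\ln\frac{1-p}{p},\qquad I=\kl\big(p,\tfrac12\big),\qquad D=\kl(p,1-p)=(1-2p)\lambda .
\]
Constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ depend on $p$ only.

\paragraph{Partial information.}
The learner is given a partial order $P$ on $n$ items. An \emph{extension} of $P$ is a ranking in which $u$ precedes $v$ whenever $u<_Pv$. Let $\cL(P)$ be the set of extensions, $e(P)=|\cL(P)|$, and $H=\ln e(P)$. Fix a longest chain $C=(c_1<\dots<c_h)$ of $P$. Let $A$ be the set of the other items, and let $k=|A|=n-h$. We assume $k\ge1$, since otherwise there is nothing to learn.

\paragraph{Comparison oracle.}
An instance consists of a hidden extension $L\in\cL(P)$ and unknown numbers $p_{uv}\in[0,p]$. A query on $\{u,v\}$ returns the order of $u$ and $v$ in $L$, reversed with probability $p_{uv}$, independently of everything else. Queries may be adaptive and may be repeated.

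\begin{definition}[Sample complexity]
For $\delta\in(0,1/2]$, a randomized algorithm is \emph{$\delta$-correct} if it outputs $L$ with probability at least $1-\delta$ on every instance. We write $\OPT(P,\delta)$ for the infimum, over $\delta$-correct algorithms, of the worst-case expected number of queries.
\end{definition}

\paragraph{Jumps.}
Two consecutive items of an extension form a \emph{jump} if they are incomparable in $P$, and a \emph{bump} otherwise. Let $J(L)$ be the number of jumps of $L$, and let $J^*=J^*(P)=\max_{L}J(L)$. Swapping a jump gives another extension, and only queries on that very pair can tell the two apart. Every jump therefore has to be confirmed directly.

\begin{lemma}\label{lem:jumps}
For every $P$ we have $k\le J^*\le 2k$. If $P$ is a disjoint union of chains, then $J^*=\min\{n-1,2k\}$.
\end{lemma}

The proof is in Appendix~\ref{app:prelims}. As an example, take two chains of $m$ items each. A uniformly random extension has $m$ jumps on average, whereas the two alternating extensions have $2m-1$. So the typical rankings, which carry the entropy, can be much cheaper to confirm than the worst ones. This raises two questions.
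\begin{enumerate}[leftmargin=*,noitemsep]
\item \emph{Can an efficient learner locate $L$ with about $H/I$ queries, and then pay only for confirming its jumps?}
\item \emph{Can a learner do better in the worst case, by looking first for the rare rankings that are expensive to confirm?}
\end{enumerate}

\section{Theoretical Results}\label{sec:results}

The first answer is yes and the second is no. Throughout, let
\[
\Lambda=\ln\frac{k}{\delta},\qquad R=2+\Lambda+\frac Hk,\qquad T=\frac HI+\frac{J^*\Lambda}{D}.
\]

\begin{theorem}[\textbf{Sample complexity}]\label{thm:main}
For every partial order $P$ with $k\ge1$ and every $\delta\in(0,1/2]$,
\[
\OPT(P,\delta)=(1-\delta)\,T\pm O(k\ln R).
\]
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:jumps}, $T=\Theta(kR)$, and replacing $\Lambda$ by $\ln(J^*/\delta)$ changes $T$ by $O(k)$. Since $\ln k\le R$, we have $\ln T=O(R)$. The relative error is therefore $O(\ln\ln T/\ln T)$ as $T\to\infty$, whatever the relation among $n$, $k$, $e(P)$ and $\delta$.
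\end{remark}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. We begin with the algorithm.

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
There is a $\delta$-correct algorithm whose expected number of queries, on any instance with hidden ranking $L$, is at most
\[
(1-\delta)\left(\frac HI+\frac{J(L)\Lambda}{D}\right)+O(k\ln R).
\]
Its expected number of arithmetic operations is polynomial in $n$ and $\ln(1/\delta)$.
\end{theorem}

Algorithm~\ref{alg:main} uses three subroutines, each with an error parameter. \textsc{Check} orders one pair, \textsc{Search} locates an item in a sorted list, and \textsc{Sort} orders a set. The two ends of the list act as dummy pivots, and comparisons with them are free.

\begin{algorithm}[t]
\caption{Ranking under partial information}\label{alg:main}
For $v\in A$, let $d_v$ be the number of items of $C$ incomparable with $v$. Set
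\[
\hat R=2+\Lambda+\frac1k\sum_{v\in A}\ln(d_v+k+1),\qquad \rho=1/\hat R,\qquad \eta=\rho^3,\qquad \delta_0=\frac{\delta\rho^2}{12k}.
\]
To \emph{insert} $v$, run \textsc{Search} with error $\delta_0$ on the part of the current list between the last item of $C$ below $v$ in $P$ and the first item of $C$ above $v$ in $P$.
\begin{enumerate}[leftmargin=*,itemsep=0mm]
\item Start from the list $C$. Select each $v\in A$ independently with probability $\rho$, and insert the selected items. The items now in the list are the \emph{pivots}. The spaces between them are the \emph{buckets}.
\item Assign each other item $v$ to a bucket by \textsc{Search} with error $\eta$. Search only between the last pivot below $v$ in $P$ and the first pivot above $v$ in $P$.
\item For each bucket, with bounding pivots $a,b$ and assigned set $V\ne\emptyset$:
\begin{enumerate}[itemsep=0mm]
\item If $|V|\le\rho^{-2}$, order $V$ as $v_1,\dots,v_m$ by \textsc{Sort} with error $\eta$. Run \textsc{Check} with error $\delta_0$ on every consecutive pair of $a,v_1,\dots,v_m,b$. If all pairs are confirmed, add $v_1,\dots,v_m$ to the list.
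\item If $|V|>\rho^{-2}$ or some pair is not confirmed, \textsc{Check} each item of $V$ against $a$ and $b$ with error $\delta_0$. \textsc{Sort} those found inside with error $\delta_0$ and add them to the list. Defer the others.
\end{enumerate}
\item Insert the deferred items and output the list.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof Sketch]
Steps 1, 3(b) and 4 touch few items. The checks in Step 3(a) cost about $\Lambda/D$ per jump. Step 2 costs about $\sum_v(\ln W_v)/I$, where $W_v$ is the length of the window searched for $v$. The main point is that a window typically contains only $O(1/\rho)$ items comparable with its owner. The windows along any chain therefore overlap little. After shrinking them by a factor polynomial in $\rho$, we can arrange them so that every choice of one point per window gives an extension. Comparing volumes gives $\E\sum_v\ln W_v\le H+O(k\ln R)$. See Appendix~\ref{app:upper}.
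\end{proof}

The lower bound needs many rankings that are all expensive to confirm.

\begin{theorem}[\textbf{Rankings with many jumps are plentiful}]\label{thm:count}
There is an absolute constant $c$ such that, for every $P$ with $k\ge1$ and every real $s\ge2+\ln k$,
\[
\big|\{L\in\cL(P):J(L)\ge J^*-k/s\}\big|\ \ge\ e(P)\,s^{-ck}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We first reduce to $n=O(k)$. Fix an extension $L^*$ with $J^*$ jumps. Given any extension $L$, plot each item at its positions in $L^*$ and in $L$. Subdivide the plane into tall boxes until every box is sparse or very narrow, and add to $P$ the order of $L$ inside each sparse box. Every extension of the resulting order $Q$ determines $L$ up to $s^{O(k)}$ possibilities. On the other hand, the min--max theorem for the bump number shows that an obstruction to jumps in $Q$ is almost an obstruction for $L^*$. So $Q$ has an extension with almost $J^*$ jumps. See Appendix~\ref{app:count}.
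\end{proof}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Suppose that an algorithm outputs $L$ with probability at least $1-\delta$ for every $L\in\cL(P)$ when all $p_{uv}=p$. Then for some $L$ its expected number of queries is at least $(1-\delta)T-O(k\ln R)$. For a uniformly random $L$, the same bound holds with $J^*$ replaced by the mean of $J(L)$.
\end{theorem}

\begin{proof}[Proof Sketch]
We enlarge the set in Theorem~\ref{thm:count} by a few rounds of swaps, until one more round would multiply its size by only $O(R^2)$. Draw $L$ uniformly from the enlarged set. The error probability is then shared among about $k$ neighbors, so a typical jump must receive about $(1-\delta)\Lambda/D$ queries. These queries reveal only $O(k\ln R)$ bits in total. The entropy of $L$ must therefore be paid for by the other queries, at rate $I$. See Appendix~\ref{app:lower}.
\end{proof}

\paragraph{Merging sorted lists.}
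Theorem~\ref{thm:main} and Lemma~\ref{lem:jumps} give the following.

\begin{corollary}\label{cor:merge}
Consider $\gamma\ge2$ sorted lists of lengths $n_1\ge\dots\ge n_\gamma\ge1$. Let $n=\sum_in_i$ and $k=n-n_1$. The sample complexity of merging them is
\[
(1-\delta)\left(\frac1I\ln\frac{n!}{n_1!\cdots n_\gamma!}+\frac{\min\{n-1,2k\}}{D}\ln\frac k\delta\right)\pm O(k\ln R).
\]
\end{corollary}

The table lists some leading terms, for fixed $\alpha\in(0,1)$ and for $\delta\to0$ with $\ln(1/\delta)=o(\ln n)$. The first two rows recover known bounds \cite{GX}.
\begin{center}
\begin{tabular}{ll}
\toprule
Partial information & Leading term\\
\midrule
all items but one are sorted & $(1/I)\ln n$\\
none & $(1/I+1/D)\,n\ln n$\\
two lists of length $n/2$ & $(1/D)\,n\ln n$\\
two lists of lengths $n^\alpha$ and $n-n^\alpha$ & $\big((1-\alpha)/I+2\alpha/D\big)\,n^\alpha\ln n$\\
$n^\alpha$ lists of equal length & $(\alpha/I+1/D)\,n\ln n$\\
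\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Two numbers govern the cost of completing a partial order from noisy comparisons: how many extensions it has, and how many jumps an extension can have. Their contributions add, and one efficient algorithm attains the sum.

We do not know whether the error term $O(k\ln R)$ can be reduced to $O(k)$. A related question is whether the extensions with exactly $J^*$ jumps always form a $2^{-O(k)}$ fraction of all extensions. Our lower bound uses the same noise level on every pair, so the sharp constants under a parametric model such as Bradley--Terry also remain open.

\appendix

\section{Missing Proof from Section~\ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:jumps}]
Every jump contains an item of $A$, so $J^*\le\min\{n-1,2k\}$. Group the items by the length of the longest chain that ends at them, and list the groups in increasing order. This is an extension made of $h$ antichains. It has at most $h-1$ bumps, so $J^*\ge n-h=k$.

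Now let $P$ be a disjoint union of chains. If $h\ge k+1$, place the items of $A$, in an order consistent with $P$, in distinct spaces between consecutive items of $C$. This gives $2k$ jumps. Otherwise every chain has at most $n/2$ items. Hand out the positions $1,3,5,\dots$ and then $2,4,6,\dots$ to the chains, one chain at a time in order of decreasing length. No chain receives two consecutive positions, so there are $n-1$ jumps.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:results}}

\subsection{Upper bound}\label{app:upper}

\subsubsection{Subroutines}

We count \emph{steps}. A step is a query or an idle round of \textsc{Search}. All error parameters lie in $(0,1/2]$.

\begin{lemma}\label{lem:check}
There is a procedure \textsc{Check} that orders a pair with error probability at most $\eta$, in at most $\ln(1/\eta)/D+O(1)$ expected steps. It takes no step if the pair is comparable in $P$.
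\end{lemma}

\begin{proof}
Query an incomparable pair until one answer leads by $a=\lceil\ln(1/\eta)/\lambda\rceil$. The lead of the correct answer is a random walk with drift at least $1-2p$. It ever reaches $-a$ with probability at most $e^{-\lambda a}$, and it reaches $a$ in at most $a/(1-2p)$ expected steps.
\end{proof}

The next procedure uses the query rule of \cite{BZ}. Its analysis through log-odds is in the style of \cite{NJW}. We give the proof because we need a bound for each target and for unequal error probabilities.

\begin{lemma}\label{lem:search}
Suppose that an item belongs in one of $m$ consecutive spaces of a correctly sorted list. There is a procedure \textsc{Search} that finds this space with error probability at most $\eta$, in at most $(\ln m)/I+O(\ln(1/\eta)+\ln\ln(3m))$ expected steps.
\end{lemma}

\begin{proof}
Assume $m\ge2$, and let $\theta\in\{1,\dots,m\}$ be the correct space. One query answers the question ``$\theta\le j$?''. For $j\in\{0,m\}$ the answer is known and the round is idle. Maintain a distribution $\pi$ on the spaces, initially uniform. After each answer, multiply the weights of the spaces that agree with it by $1-p$, multiply the other weights by $p$, and normalize.

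In each round, write $\frac12=\sum_{i<j}\pi_i+t\pi_j$ with $t\in(0,1]$. Ask ``$\theta\le j$?'' with probability $t$, and ``$\theta\le j-1$?'' otherwise. Stop and output $i$ as soon as $\pi_i/(1-\pi_i)\ge e^\ell$, for a threshold $\ell\ge1$ chosen below.

\emph{Number of steps.}
Let $x$ be the weight of the side of the question that contains $\theta$. If $\theta\ne j$, then $\E x=\frac12$. If $\theta=j$, then $\E x=\frac12+2t(1-t)\pi_\theta\le\frac12(1+\pi_\theta)$. In both cases $\xi=(x-\pi_\theta)/(1-\pi_\theta)\in[0,1]$ has mean at most $\frac12$. So does $q=\xi(1-p)+(1-\xi)p\in[p,1-p]$.

Let $U=\ln(\pi_\theta/(1-\pi_\theta))$. A correct answer changes $U$ by $\ln\frac{1-p}q\in[0,\lambda]$, and a wrong answer changes it by $\ln\frac p{1-q}\in[-\lambda,0]$. Given the question, the expected change is therefore at least $\kl(1-p,q)$. This function is convex and decreasing on $[p,1-p]$, so the drift of $U$ is at least $\kl(1-p,\frac12)=I$. Initially $U\ge-\ln m$, and $U\le\ell+\lambda$ throughout. By optional stopping, the number $\tau$ of steps satisfies
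\[
\E\tau\le(\ln m+\ell+\lambda)/I .
\]

\emph{Error probability.}
Suppose that the output is $i<\theta$; the other case is symmetric. Then $\pi_i/\pi_{i+1}\ge e^\ell$. Only the question ``$\theta\le i$?'' affects this ratio, so its wrong answers lead its correct answers by at least $\ell/\lambda$. Once a question is first asked, such a lead ever occurs with probability at most $e^{-\ell}$. The expected number of distinct questions asked is at most $\E\tau$. Hence the error probability is at most $e^{-\ell}(\ln m+\ell+\lambda)/I$. This is at most $\eta$ for some $\ell=O(\ln(1/\eta)+\ln\ln(3m))$.
\end{proof}

After a mistake the list may be unsorted, and Lemma~\ref{lem:search} no longer applies. We deal with this by truncation. Given a procedure with some designated subroutine calls, its \emph{ideal run} is the run in which the value returned by each designated call is replaced by the correct value.

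\begin{lemma}\label{lem:trunc}
Suppose that the ideal run is always correct and takes at most $t\le\bar t$ expected steps, where $\bar t$ is known. Suppose also that some value needs replacing with probability at most $\beta$. Stop the real run, with an arbitrary output, if it would exceed $\bar t/\alpha$ steps or if it reaches an undefined instruction. Then it errs with probability at most $\alpha+\beta$ and takes at most $t+\beta\bar t/\alpha$ expected steps.
\end{lemma}

\begin{proof}
Apart from the step limit, the two runs coincide outside an event of probability at most $\beta$. On that event the real run takes at most $\bar t/\alpha$ steps. By Markov's inequality, the ideal run exceeds the limit with probability at most $\alpha$.
\end{proof}

We define \textsc{Sort} on $m$ items as insertion sort, using \textsc{Search} with error $\eta/(2m)$ and truncating with $\alpha=\beta=\eta/2$. It errs with probability at most $\eta$ and takes $O(m\ln(m/\eta))$ expected steps.

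\subsubsection{Windows and entropy}

Fix $L\in\cL(P)$, with positions $\pos(\cdot)\in\{1,\dots,n\}$. Add to $C$ a dummy least item at position $0$ and a dummy greatest item at position $n+1$. Let $\Pi\supseteq C$ be any set of pivots. For $v\in A$, let $l_v$ be the largest position of a pivot strictly below $v$ in $P$, and let $r_v$ be the smallest position of a pivot strictly above $v$ in $P$. The \emph{window} of $v$ is the open interval $(l_v,r_v)$, and its length is $W_v=r_v-l_v$. Let $s_v$ be the number of other items in this window that are comparable with $v$.

\begin{lemma}\label{lem:window}
$\displaystyle\sum_{v\in A}\ln W_v\le H+2k+\sum_{v\in A}\ln\big(2(s_v+1)(s_v+2)\big)$.
\end{lemma}

\begin{proof}
Put $\omega_v=1/(2(s_v+1)(s_v+2))$ and $w_v=\omega_vW_v$. Consider a chain $c<_Pu_1<_P\dots<_Pu_j<_Pc'$ with $c,c'\in C$ and all $u_i\in A$. We claim that
\begin{equation}\label{eq:chain}
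w_{u_1}+\dots+w_{u_j}\le\pos(c')-\pos(c).
\end{equation}
All these windows lie in $(\pos(c),\pos(c'))$. Fix a non-integer $t$, and list in increasing order those $u_i$ that lie to the right of $t$ and have $t$ in their window. The window of the $a$-th one contains the previous $a-1$, so its value of $\omega$ is at most $1/(2a(a+1))$. These values sum to at most $\frac12$, and the same holds on the left of $t$. Integrating over $t$ gives \eqref{eq:chain}.

For $v\in A$, let $b_v$ be the maximum of $\pos(c)+\sum_iw_{u_i}$ over all chains $c<_Pu_1<_P\dots<_Pu_j=v$ with $c\in C$ and $u_i\in A$. Let $Z_v=(b_v-w_v,b_v)$. By definition, $Z_v$ lies to the right of $Z_u$ if $u\in A$ and $u<_Pv$. It also lies to the right of $\pos(c)$ if $c\in C$ and $c<_Pv$. By \eqref{eq:chain}, it lies to the left of $\pos(c')$ if $c'\in C$ and $v<_Pc'$. So if we keep $C$ in place and move each $v\in A$ to a point $z_v\in Z_v$, we obtain an extension of $P$ for almost every $z$.

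The items of $C$ divide $(0,n+1)$ into intervals. The $g$-th interval has length $1+a_g$, where $a_g$ is the number of items that $L$ puts in it. Consider an extension that puts $m_g$ items in the $g$-th interval. The points $z\in(0,n+1)^A$ that produce it have volume
\[
\prod_{g:\,m_g>0}\frac{(1+a_g)^{m_g}}{m_g!}\le\prod_{g:\,m_g>0}\exp(1+a_g)\le\exp(2k).
\]
Hence $\prod_vw_v\le e(P)\exp(2k)$, which is the assertion.
\end{proof}

Take $\Pi=C$. Then $s_v\le k-1$ and $d_v+2\le W_v\le d_v+k+1$. Since $d_v+k+1\le k(d_v+2)$, the lemma gives $\sum_v\ln(d_v+k+1)\le H+O(k\ln(2k))$. Conversely, inserting the items of $A$ one at a time shows that $e(P)\le\prod_v(d_v+k)$. Therefore
\begin{equation}\label{eq:Rhat}
R\le\hat R=O(R).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Designate the calls with error parameter $\delta_0$, and consider the ideal run of Algorithm~\ref{alg:main}. Calls with error parameter $\eta$ are not corrected. In this run the list is always correctly sorted, and the deferred items are exactly those that Step 2 assigns to a wrong bucket. We call these items \emph{misplaced}. The output is $L$. Note that $\ln(1/\delta_0)=\Lambda+O(\ln R)$.

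\paragraph{Steps 1 and 4.}
Inserting $v$ takes $O(\ln(d_v+k+1)+\ln(1/\delta_0))$ expected steps, and these bounds sum to $O(k\hat R)$ over $v\in A$. Each item is inserted with probability at most $\rho+\eta$. The expected cost is $O(k)$.

\paragraph{Step 2.}
Let $\Pi$ be the set of pivots. The search for $v$ involves at most $W_v\le d_v+k+1$ buckets. Scan the items below $v$ in $P$ in order of decreasing position. Each is a pivot with probability at least $\rho$, independently, so on average at most $1/\rho$ of them come before the first pivot. The same holds for the items above $v$. Thus $\E s_v\le2/\rho$. By Lemma~\ref{lem:window}, Jensen's inequality and \eqref{eq:Rhat},
\[
\E\sum_v\ln W_v\le H+O(k\ln R),\qquad\sum_v\ln\ln(3W_v)\le k\ln\hat R .
\]
By Lemma~\ref{lem:search}, the expected cost is at most $H/I+O(k\ln R)$.

\paragraph{Step 3.}
The calls to \textsc{Sort} in Step 3(a) cost $O(k\ln(\rho^{-2}/\eta))=O(k\ln R)$ in expectation. The \emph{content} of a bucket is the set of items that truly belong in it. Call a bucket \emph{clean} if its assigned set equals its content, has at most $\rho^{-2}$ items, and is sorted correctly in Step 3(a). A clean bucket passes all checks. The pairs checked in clean buckets are distinct and consecutive in $L$, and only jumps need queries. By Lemma~\ref{lem:check}, these checks cost at most $J(L)\Lambda/D+O(k\ln R)$.

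An item assigned to a bucket that is not clean is of one of four kinds.
\begin{enumerate}[leftmargin=*,noitemsep]
\item It is misplaced. The expected number of such items is at most $\eta k$.
\item It belongs to a content of more than $\rho^{-2}$ items. Given that $v$ is not a pivot, the content that includes $v$ has expected size at most $2/\rho$. By Markov's inequality, the expected number of such items is at most $2\rho k$.
\item It belongs to a content of at most $\rho^{-2}$ items whose bucket gained or lost a misplaced item. The expected number of such items is at most $2\eta k\rho^{-2}=2\rho k$.
\item Its bucket was sorted incorrectly in Step 3(a). The expected number of such items is at most $\eta k$.
\end{enumerate}
In a bucket with $m$ assigned items, the checks and Step 3(b) together cost $O(m\ln(k/\delta_0))=O(m\hat R)$ in expectation. So the buckets that are not clean contribute $O(\rho k\hat R)=O(k)$.

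\paragraph{The real run.}
The ideal run therefore takes at most $t=H/I+J(L)\Lambda/D+O(k\ln R)$ expected steps. We have $t\le\bar t:=c_pk\hat R$ for a constant $c_p$ that depends only on $p$. The designated calls are at most $k$ insertions, $4k$ checks and $k$ sorts. So some value needs replacing with probability at most $\beta=6k\delta_0=\delta\rho^2/2$.

Apply Lemma~\ref{lem:trunc} with $\alpha=\delta\rho/2$. The truncated algorithm errs with probability at most $\delta\rho$ and takes at most $t+\rho\bar t=t+O(k)$ expected steps. Finally, with probability $\delta(1-\rho)$, skip the whole procedure and output an arbitrary ranking. The error probability is now at most $\delta$, and the expected number of steps is at most
\[
(1-\delta+\delta\rho)(t+O(k))\le(1-\delta)t+O(k).
\]
Each step needs $O(n)$ arithmetic operations, and the remaining work is polynomial in $n$.\qed

\subsection{Counting rankings with many jumps}\label{app:count}

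In this subsection all constants are absolute. We use the following \emph{covering fact} twice: a finite family of intervals has a subfamily with the same union that splits into two families of pairwise disjoint intervals. To see this, sort a minimal subcover and take its odd and even members.

\subsubsection{The min--max theorem}

The next lemma is the nontrivial half of the known characterization of the bump number \cite{HMS,DKS}.

\begin{lemma}\label{lem:minmax}
Let $Q$ be a partial order on $n\ge1$ items. There are an extension $M$, a set $S$, and a partition of the other items into nonempty blocks $B_1,\dots,B_r$ with the following properties. For $i<j$, every item of $B_i$ is below every item of $B_j$ in $Q$. The extension $M$ has exactly $n-r+|S|$ jumps with respect to $Q$.
\end{lemma}

\begin{proof}
Assign labels $\alpha(v)=1,2,\dots,n$ in turn, as in \cite{CG}. Among the unlabeled items whose successors are all labeled, the next label goes to one that minimizes $\sigma(v)=\sum_{w>_Qv}2^{\alpha(w)}$. Then $u<_Qv$ implies $\alpha(u)>\alpha(v)$. Moreover,
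\begin{equation}\label{eq:lex}
\alpha(u)\ge\alpha(v)\quad\text{implies}\quad\sigma(u)\ge\sigma(v).
\end{equation}
Indeed, when $v$ was labeled, either $u$ was also a candidate, or $u$ had an unlabeled successor and hence $\sigma(u)\ge2^{\alpha(v)}>\sigma(v)$.

Build $M=(m_1,\dots,m_n)$ as follows. Start with the item of highest label. After $m_t$, take the remaining item of highest label that is not above $m_t$. If there is none, take the remaining item of highest label. The chosen item is minimal among those that remain, so $M$ is an extension. Bumps arise exactly from the second rule.

Call $t$ \emph{leading} if $m_t$ has a higher label than all later items. We construct the blocks from right to left, starting with the leading index $t=n$. Given a leading $t$, let $B=\{m_s,\dots,m_t\}$ be the longest segment ending at $m_t$ that contains no bump and no label below $\alpha(m_t)$. If $s=1$, stop. Otherwise there are two cases.
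\begin{itemize}[leftmargin=*,noitemsep]
\item If $(m_{s-1},m_s)$ is a bump, set $t'=s-1$. All later items are above $m_{t'}$.
\item If not, then $\alpha(m_{s-1})<\alpha(m_t)$. Put $m_{s-1}$ in $S$ and set $t'=s-2$. The item $m_{s-1}$ was preferred to all items of $B$, which have higher labels. So $t'\ge1$, the first rule was used, and all of $B$ is above $m_{t'}$.
\end{itemize}
In both cases $B$ lies above $m_{t'}$, and $B$ is exactly the set of items after $m_{t'}$ with label at least $\alpha(m_t)$. Hence $t'$ is leading, and we continue from $t'$.

Let $B'$ be the block that ends at $t'$, and let $u$ be maximal in $B'$. All successors of $u$ come after $m_{t'}$. By \eqref{eq:lex}, $\sigma(u)\ge\sigma(m_{t'})\ge\sum_{w\in B}2^{\alpha(w)}$. The labels below $\alpha(m_t)$ contribute less than $2^{\alpha(m_t)}$ in total, so every item of $B$ must be a successor of $u$. Thus all of $B'$ is below all of $B$.

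Each of the $r-1$ boundaries between blocks is either a bump, or an item of $S$ with a jump on each side. So $M$ has $r-1-|S|$ bumps.
\end{proof}

\subsubsection{A bound in terms of the number of items}

\begin{lemma}\label{lem:dense}
Let $P$ be a partial order on $n$ items, and let $K\ge\max\{2,\lceil\log_2n\rceil+1\}$ be a power of two. There is a map $\Phi:\cL(P)\to\cL(P)$ such that $J(\Phi(L))\ge J^*(P)-8n/K$ for all $L$, and every extension has at most $K^{O(n)}$ preimages.
\end{lemma}

\begin{proof}
Fix an extension $L^*$ with $J^*$ jumps. If $n\le K$, map everything to $L^*$. Otherwise let $N=2^d\in[n,2n)$, so that $d+1\le K$. Let $L\in\cL(P)$.

\paragraph{Coordinates.}
Number positions from $0$. Let $x(v)$ be the position of $v$ in $L^*$. Let $y(v)$ be its position in $L$ plus a shift $y_0\in\{0,\dots,N-1\}$. Both coordinates increase along $P$.

Call the jumps of $L^*$ \emph{links}. For a link $\{u,v\}$, put $g=|y(u)-y(v)|$, and let $Y$ be the least power of two with $Y\ge Kg$. The link is \emph{regular} if
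\[
\lfloor x(u)/K\rfloor=\lfloor x(v)/K\rfloor\quad\text{and}\quad\lfloor y(u)/Y\rfloor=\lfloor y(v)/Y\rfloor .
\]
At most $n/K$ links violate the first condition. For a uniformly random shift, a link violates the second with probability $g/Y\le1/K$ if $Y\le N$, and never if $Y\ge2N$. Fix a shift for which at most $2n/K$ links are irregular.

\paragraph{Boxes.}
We build a tree of half-open boxes with root $[0,N)\times[0,2K^2N)$. A box at depth $j$ has width $w_j=N/2^j$ and height $2K^2w_j$. It contains at most $w_j$ items, because the $x$-coordinates are distinct integers. Call it \emph{sparse} if it contains at most $w_j/K^3$ items. A box that is sparse or has width $K$ is a leaf. Any other box has four children, obtained by halving both sides. A leaf that is not sparse is called \emph{dense}.

Order the leaves depth first, visiting children in the order lower left, lower right, upper left, upper right. If $u<_Pv$, then the leaf of $u$ equals or precedes the leaf of $v$.

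\paragraph{The order $Q$.}
Add to $P$ the order of $L$ inside every sparse leaf, and let $Q$ be the transitive closure. It has four properties.
\begin{enumerate}[label=(Q\arabic*),leftmargin=*,noitemsep]
\item $Q$ is a partial order, and $y$ increases along it.
\item If $u<_Qz<_Qv$ and a box of the tree contains $u$ and $v$, then it contains $z$.
\item Inside a dense leaf, $Q$ coincides with $P$.
\item A chain of $Q$ has at most $2n/K$ items in sparse leaves.
\end{enumerate}
The first holds because $L$ respects all the generating relations. The next two hold because no generating relation goes backward in the order of the leaves, and the leaves under any box are consecutive.

For (Q4), let $t_j$ be the number of boxes at depth $j$ that the chain meets. By (Q2), the items of the chain in one box are consecutive in the chain. By (Q1), among the boxes at depth $j$ that share a horizontal midline, at most one therefore has chain items on both sides of that line. There are at most $2^j$ midlines. In every other box, the chain meets at most two children. Hence $t_{j+1}\le2t_j+2\cdot2^j$, and so $t_j\le(j+1)2^j$. The number of chain items in sparse leaves is at most
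\[
\sum_{j\le d}t_jw_j/K^3\le(d+1)^2N/K^3\le2n/K .
\]

Apply Lemma~\ref{lem:minmax} to $Q$, obtaining $M$, $S$ and $B_1,\dots,B_r$. Define $\Phi(L)=M$.

\paragraph{Counting jumps.}
By (Q1), the blocks occupy disjoint and increasing ranges of $y$. Call an interval of indices $[i,j]$ \emph{stretched} if
\[
\max_{v\in B_j}y(v)-\min_{u\in B_i}y(u)>K(j-i+1).
\]
Pairwise disjoint stretched intervals contain at most $n/K$ indices in total. By the covering fact, at most $2n/K$ indices lie in some stretched interval.

Call a block \emph{exceptional} if its index lies in a stretched interval, or it meets a sparse leaf, or it contains an endpoint of an irregular link. Items taken from distinct blocks form a chain, so by (Q4) at most $2n/K$ blocks meet a sparse leaf. In total, at most $8n/K$ blocks are exceptional.

We claim that no link joins a non-exceptional block to another block. Suppose that $\{u,v\}$ is a link with $u\in B_i$ and $v\in B_j$, where $j\ne i$ and $B_i$ is not exceptional. Put $g=|y(u)-y(v)|$. The items $u$ and $v$ are comparable in $Q$ but not in $P$. The leaf of $u$ is dense, so by (Q3) it does not contain $v$. Let $X$ be the smallest box of the tree that contains both items, and let $w\ge2K$ be its width.

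The link is regular, so the vertical midline of $X$ does not separate $u$ from $v$. Hence the horizontal midline does. This line lies at a multiple of $K^2w$, which is a power of two. By the second condition of regularity, $K^2w<Kg$, that is,
\[
g>Kw .
\]
On the other hand, by (Q2), $X$ contains $u$, $v$ and all blocks strictly between $B_i$ and $B_j$. So $w\ge|j-i|+1$. The interval between $i$ and $j$ is not stretched, which gives
\[
g\le K(|j-i|+1)\le Kw .
\]
This contradiction proves the claim.

The links partition the items into $n-J^*$ paths. Deleting $S$ leaves at most $n-J^*+|S|$ paths. By the claim, every non-exceptional block contains one of these paths entirely. Hence $r-8n/K\le n-J^*+|S|$. A jump with respect to $Q$ is also a jump with respect to $P$, so
\[
J(M)\ge n-r+|S|\ge J^*-8n/K .
\]

\paragraph{Counting preimages.}
At depth $j$ there are at most $\min\{n,nK^3/w_j\}$ internal boxes, since each contains more than $w_j/K^3$ items. Summing over $j$ shows that the tree has $O(n\ln K)$ boxes. It also shows that the total width of the leaves is at most $N+2nK^3d\le2nK^4$. Their total height is thus at most $4nK^6$. Given $M$, specify the following data.
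\begin{enumerate}[leftmargin=*,noitemsep]
\item The tree. There are $K^{O(n)}$ choices.
\item The set of the $n$ pairs (leaf of $v$, $x(v)$). There are at most $\binom{2nK^4}{n}=K^{O(n)}$ choices. Since $L^*$ is fixed, this identifies the items in each leaf.
\item The set of the $n$ pairs (leaf of $v$, $y(v)$). There are at most $\binom{4nK^6}{n}=K^{O(n)}$ choices.
\item The order of $L$ inside each dense leaf. There are at most $K^n$ choices.
\end{enumerate}
Inside a sparse leaf, $L$ agrees with $M$. So these data determine $y(v)$ for every $v$, and hence they determine $L$.
\end{proof}

\subsubsection{Removing the long chain}

Number the \emph{gaps} of $C$ from $0$ to $h$, so that gap $g$ lies between $c_g$ and $c_{g+1}$. For $v\in A$ and an extension $M$, let $g_M(v)$ be the gap in which $M$ places $v$.

Fix $L\in\cL(P)$. An interval of $t$ gaps is \emph{crowded} if $L$ places at least $t/2$ items of $A$ in it. A gap that lies in no crowded interval is a \emph{cut}. Cuts are empty in $L$. By the covering fact, at most $4k$ gaps are not cuts.

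The cuts divide $L$ into consecutive \emph{pieces}. Let $P_L$ be the partial order that agrees with $P$ inside each piece and places each piece entirely below the next.

\begin{lemma}\label{lem:cut}
$J^*(P_L)\ge J^*(P)$.
\end{lemma}

\begin{proof}
We impose the cuts one at a time. Let $P'$ be the current partial order. It contains the chain $C$ and has $L$ as an extension. Let $z$ be the next cut, where we may assume $1\le z\le h-1$. Call an item \emph{left} or \emph{right} according to its side of gap $z$ in $L$.

Let $M$ be an extension of $P'$ with the most jumps. We turn it into an extension $M'$ of $P'$ with at least as many jumps, in which gap $z$ is empty and all left items precede all right items. This suffices. The only consecutive pair of $M'$ that straddles the cut is the bump $(c_z,c_{z+1})$, so imposing the cut destroys no jump of $M'$.

Remove from $M$ every left item $v\in A$ with $g_M(v)\ge z$ and every right item $v\in A$ with $g_M(v)\le z$. We describe how to put the left items back; the right side is symmetric. Place the removed left items in a \emph{pool}. For $g=z-1,z-2,\dots$, as long as the pool is nonempty, do the following.
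\begin{enumerate}[leftmargin=*,noitemsep]
\item Let $w$ be the item of the pool that comes last in $L$.
\item Move to the pool all items in gap $g$ that precede $w$ in $L$.
\item If gap $g$ is now empty, move $w$ from the pool into it.
\end{enumerate}

From one round to the next, $w$ stays the same or moves earlier in $L$. So when we reach gap $g$, each of the gaps $g+1,\dots,z-1$ holds at least one item, and all items in these gaps are left items that follow $w$ in $L$. Put $\theta=g_L(w)\le z-1$. Counting $w$ itself, $L$ places at least $z-g$ items in the interval of gaps $[\theta,z]$. This interval is not crowded, so
\[
z-g<(z-\theta+1)/2\le z-\theta .
\]
Thus $g_L(w)<g$. In particular $g\ge1$, so the pool empties before the gaps run out. We also have $g<g_M(w)$, because $w$ entered the pool before this round. So $w$ precedes both $c_g$ and $c_{g+1}$ in $L$, and follows both in $M$. It is therefore incomparable with both in $P'$.

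Let $M'$ be the result of treating both sides. We check that $M'$ orders every pair as $L$ does or as $M$ does, which shows that it extends $P'$. Two unmoved items are ordered as in $M$. Two items on opposite sides are ordered as in $L$, and so are two moved items on the same side. Finally, consider a moved left item $w$ and an unmoved left item $u$. If $u$ precedes $w$ in $M'$, then it does so in $M$, since $w$ moved to an earlier gap. If $u$ follows $w$ in $M'$, then it does so in $L$, by the preceding paragraph.

To count jumps, perform all removals first and all insertions afterwards. A removal loses at most two jumps. An insertion replaces a bump between two items of $C$ by two jumps. So $M'$ has at least as many jumps as $M$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:count}}

Let $K$ be the least power of two with $K\ge72s$. Then $K=s^{O(1)}$ and $K\ge\lceil\log_2(9k)\rceil+1$.

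Let $L\in\cL(P)$. A crowded interval contains no cut and holds an item of $A$. So a piece without items of $A$ is a single item of $C$. Call the union of the other pieces the \emph{core}. Every item of $C$ in the core borders a gap that is not a cut. Hence the core has at most $k+8k=9k$ items.

The extensions of $P_L$ correspond to those of its restriction to the core, with the same number of jumps. For each partial order that arises as such a restriction, fix a map as in Lemma~\ref{lem:dense}. Applying it to $L$ gives an extension $\Psi(L)$ of $P_L$, and thus of $P$. By Lemma~\ref{lem:cut},
\[
J(\Psi(L))\ge J^*(P_L)-72k/K\ge J^*(P)-k/s .
\]

It remains to bound the number of $L$ with $\Psi(L)=M$ for a given $M$. The pieces of $L$ are consecutive segments of $M$. For the first item of $A$ in each such segment, record how many items of the segment come before it and how many come after it. Record two zeros for every other item of $A$. These $2k$ nonnegative integers sum to at most $9k$, so there are at most $2^{11k}$ choices. Together with $M$, they determine the pieces and hence $P_L$. Given $P_L$ and $M$, Lemma~\ref{lem:dense} leaves $K^{O(k)}$ choices for $L$. Therefore the image of $\Psi$ has at least $e(P)s^{-O(k)}$ elements.\qed

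\subsection{Lower bound}\label{app:lower}

Let all $p_{uv}=p$, and fix an algorithm as in Theorem~\ref{thm:lower}. Let $\tau$ be its number of queries and $\hat L$ its output. We may assume that $\E_L\tau<\infty$ for all $L$.

We use the following form of the change of measure in \cite[Lemma~1]{KCG}. Run the algorithm against two response rules with laws $\Pr$ and $\Pr'$, where the rules may depend on the history. Assume that, under $\Pr$, the one-step log-likelihood ratios are bounded and $\E\tau<\infty$. Let $\Delta_t$ be the relative entropy between the two conditional laws of the $t$-th response. Then
\begin{equation}\label{eq:com}
\E\sum_{t\le\tau}\Delta_t\ \ge\ \kl\big(\Pr[\hat L=L],\,{\Pr}'[\hat L=L]\big)\ \ge\ \Pr[\hat L=L]\,\ln\frac1{\Pr'[\hat L=L]}-\ln2 .
\end{equation}
The left side is the expected log-likelihood ratio of the transcript, so the first inequality is data processing. It does not require the algorithm to halt under $\Pr'$. The second holds because the binary entropy is at most $\ln2$.

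For a jump $f$ of $L$, let $L^f$ be the extension obtained by swapping $f$. For $\cG\subseteq\cL(P)$, let $\cG^+$ consist of $\cG$ and all $L^f$ with $L\in\cG$.

\begin{lemma}\label{lem:avg}
Let $\emptyset\ne\cG\subseteq\cL(P)$ satisfy $|\cG^+|\le F|\cG|$, and let $\bar J$ be the mean of $J(L)$ over $\cG$. Then
\[
\frac1{|\cG|}\sum_{L\in\cG}\E_L\tau\ \ge\ (1-\delta)\left(\frac{\ln|\cG|}I+\frac{\bar J\Lambda}D\right)-O(k\ln(FR)).
\]
\end{lemma}

\begin{proof}
When the hidden ranking is $L$, write $\tau=\tau_{\rm jump}+\tau_{\rm rest}$, where $\tau_{\rm jump}$ counts the queries on jumps of $L$. We bound the two parts separately.

\paragraph{Queries on jumps.}
The instances $L$ and $L^f$ differ only on the pair $f$. Let $\tau_f$ count the queries on $f$, and put $q_{L,f}=\Pr_{L^f}[\hat L=L]$. By \eqref{eq:com},
\[
D\,\E_L\tau_f\ge(1-\delta)\ln(1/q_{L,f})-\ln2 .
\]
There are $\bar J|\cG|>0$ pairs $(L,f)$ with $L\in\cG$. For a fixed $L'\in\cG^+$, the pairs with $L^f=L'$ correspond to distinct wrong outputs on the instance $L'$. Therefore
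\[
\sum_{(L,f)}q_{L,f}\le\delta|\cG^+|\le\delta F|\cG| .
\]
By Jensen's inequality,
\[
\frac1{|\cG|}\sum_{L\in\cG}\E_L\tau_{\rm jump}\ge\frac{\bar J}D\left((1-\delta)\ln\frac{\bar J}{\delta F}-\ln2\right)\ge(1-\delta)\frac{\bar J\Lambda}D-O(k\ln(2F)).
\]
The last step uses $\bar J\le2k$ and $\bar J\ln(\bar J/k)\ge-k$.

\paragraph{The other queries.}
We add information to the transcript, which the algorithm ignores. The first time a jump of $L$ is queried, the transcript \emph{flags} the pair and records its true order.

Define a reference law $\Pr_0$ that does not depend on $L$. When an unflagged pair is queried, it is flagged with probability $1/R$, and a uniformly random order is recorded for it. With the remaining probability it stays unflagged and the answer is a fair coin. Every answer on a flagged pair, including the one at the time of flagging, is the recorded order reversed with probability $p$.

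Apply \eqref{eq:com} to $\Pr_L$ and $\Pr_0$. A query on a pair that is not a jump of $L$ has $\Delta_t=I-\ln(1-1/R)\le I+2/R$. The first query on a jump has $\Delta_t=\ln(2R)$, and later queries on it have $\Delta_t=0$. Hence
\[
(I+2/R)\,\E_L\tau_{\rm rest}+2k\ln(2R)\ge(1-\delta)\ln\frac1{\Pr_0[\hat L=L]}-\ln2 .
\]
The probabilities $\Pr_0[\hat L=L]$ sum to at most one. By Jensen's inequality, the mean of the right side over $\cG$ is at least $(1-\delta)\ln|\cG|-\ln2$. Since $\ln|\cG|\le H\le kR$, dividing by $I$ instead of $I+2/R$ changes the main term by $O(k)$. Thus
\[
\frac1{|\cG|}\sum_{L\in\cG}\E_L\tau_{\rm rest}\ge(1-\delta)\frac{\ln|\cG|}I-O(k\ln R).
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound for a uniformly random ranking is Lemma~\ref{lem:avg} with $\cG=\cL(P)$ and $F=1$.

For the worst case, let $\cG_0=\{L:J(L)\ge J^*-k/R\}$ and $\cG_{i+1}=\cG_i^+$. Theorem~\ref{thm:count} with $s=R$ gives $\ln|\cG_0|\ge H-O(k\ln R)$.

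Let $r=\lceil k/R\rceil$. An extension is determined by the positions of the $k$ items of $A$, and $r$ swaps change this vector by at most $2r$ in the $\ell_1$ norm. Therefore
\[
\frac{|\cG_r|}{|\cG_0|}\le2^{2r}\binom{k+2r}{2r}\le\big(2e(1+R/2)\big)^{2r}\le(30R^2)^r .
\]
So there is an $i\le r-1<k/R$ with $|\cG_{i+1}|\le30R^2|\cG_i|$.

A swap changes the number of jumps by at most two. Hence every $L\in\cG_i$ has $J(L)\ge J^*-3k/R$. Since $\Lambda\le R$, this gives $J(L)\Lambda\ge J^*\Lambda-3k$. Also $|\cG_i|\ge|\cG_0|$. Lemma~\ref{lem:avg} with $\cG=\cG_i$ and $F=30R^2$ now shows that some $L$ has
\[
\E_L\tau\ge(1-\delta)\left(\frac HI+\frac{J^*\Lambda}D\right)-O(k\ln R).\qedhere
\]
\end{proof}

\end{document}
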